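# Closed forms of quasi-polynomial length for general dual-feasible functions on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known construction principles yield particular families of dual-feasible functions with domain $\mathbb{R}$. We give a principle that is complete on every finite rational grid, and we bound its cost. It repeats one step: scale the current function, add a multiple of the identity, and round. Fix integers $1\le b\le C$. On the arguments $a/b$ with integer $|a|\le C$, every general dual-feasible function is dominated by one written with $C^{O(\log C)}$ roundings, and every symmetric one is reproduced exactly by a maximal function of this kind. For infinitely many $C$, roundings nested to depth $C^{1/8}$ are necessary. The bounds count operations, with no restriction on the constants.

**Keywords:** Integer linear programming; dual-feasible functions; Chvátal functions; tree-like cutting-plane proofs.

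## 1 Introduction

Dual-feasible functions go back to Johnson's work on bin packing [16]. They turn a knapsack constraint into valid inequalities and lower bounds, and they are usually given by a formula whose shape guarantees validity for all admissible parameters [7]. Rietz, Alves, Valério de Carvalho and Clautiaux [19] gave three principles for building such functions on all of $\mathbb{R}$, so that coefficients of both signs can be treated. Each principle starts from a function that is already known on $[0,1]$. This leaves open how to construct *all* strong functions from elementary ones, and how long the formulas must be.

Köppe and Wang [17] characterized the maximal functions on $\mathbb{R}$, and Dash, Fukasawa and Günlük [12] characterized the facets for one equation with coefficients of both signs. These descriptions do not build a function from elementary operations. By the theory of Blair and Jeroslow [4], sums, nonnegative multiples and floors suffice for rational data. Their nesting depth is bounded by the Chvátal rank, for which [9] gives an exponential bound. For split cuts, Bhardwaj and Narayanan [3] recently proved a polynomial bound on the rank. However, a cut may depend on several earlier cuts, and a formula must repeat a subexpression whenever it is used. For data bounded by $C$, even a polynomial rank therefore bounds the length only exponentially in $C$.

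In this paper, we prove that $C^{O(\log C)}$ roundings suffice, for coefficients of both signs and whatever the precision of the function values (Theorem 2). Each facet is obtained from a recurrence in which the previous function occurs only once. We also prove that the nesting depth must grow at least like a power of $C$ (Proposition 7). As a by-product, the Tseitin formulas of bounded-degree graphs have *tree-like* cutting-plane refutations of quasi-polynomial length (Proposition 8).

The closest methods come from proof complexity. Dadush and Tiwari [11] and Fleming *et al.* [14] translate branching proofs [2] into cutting planes, provided that the branching is enumerative or has small coefficients. Their translations allow cuts to be reused, whereas we must avoid reuse and admit exponentially large coefficients. We borrow the lifting of cuts from a face [8], the scaling of an objective bit by bit [6, 13], and Savitch's halving argument [20]. Galesi, Pudlák and Thapen [15] used large coefficients to store information in few inequalities, in proofs of exponential length.

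Section 2 fixes the definitions. The principle is stated and analysed in Section 3. Section 4 contains the examples, and Section 5 some concluding remarks.

## 2 General dual-feasible functions

**Definition 1.** *A function $f:\mathbb{R}\to\mathbb{R}$ is a* general dual-feasible function (general DFF) *if $\sum_i f(x_i)\le 1$ for every finite family of real numbers, repetitions allowed, with $\sum_i x_i\le 1$. It is* maximal *(a general MDFF) if no other general DFF dominates it, and* symmetric *if $f(x)+f(1-x)=1$ for all $x$.*

Standard DFFs and MDFFs are defined likewise, with domain and range $[0,1]$. Every general DFF has $f(0)\le0$ and $f(1)\le1$, so a symmetric one has $f(0)=0$ and $f(1)=1$. We need two known facts.

**Theorem 1.** [19, Theorem 1(a) and Proposition 1]

*(a) A nondecreasing, superadditive and symmetric function $f:\mathbb{R}\to\mathbb{R}$ with $f(0)=0$ is a general MDFF.*

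*(b) Every standard MDFF extends to a general MDFF.*

Throughout Section 3, $C\ge2$ and $1\le b\le C$ are integers, and $a_1,\dots,a_n$ are distinct nonzero integers with $|a_i|\le C$. Hence $n\le 2C$. We put $\ell_i:=a_i/b$ and

$$K:=\Big\{x\in\mathbb{R}^n_+:\sum_i \ell_ix_i\le1\Big\},\qquad K_I:=\operatorname{conv}(K\cap\mathbb{Z}^n).$$

The vectors $u$ with $ux\le1$ on $K_I$ are the dual solutions of the cutting stock model with sizes of both signs in [19]. Every general DFF $f$ gives such a vector through $u_i:=f(\ell_i)$.

## 3 Construction principle

We write $\operatorname{frac}(y):=y-\lfloor y\rfloor$. Logarithms have base 2, and all constants in $O(\cdot)$ are absolute.

### 3.1 Nested functions

For $0\le\alpha<1$, the rounding function of Burdett and Johnson [5] is

$$F_\alpha(y):=\lfloor y\rfloor+\max\Big\{0,\frac{\operatorname{frac}(y)-\alpha}{1-\alpha}\Big\}.$$

It is nondecreasing and superadditive on $\mathbb{R}$ [18, Chapter II.1].

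**Definition 2.** *Given $\lambda_t,\mu_t\ge0$ for $t=1,\dots,L$, put $g_0:=0$ and*

$$h_t(x):=\lambda_t\,g_{t-1}(x)+\mu_t\,x,\qquad g_t(x):=F_{\alpha_t}(h_t(x)),\qquad\text{where }\alpha_t:=\operatorname{frac}(h_t(1)). \tag{1}$$

*Then $g_L$ is a* nested function of length $L$.

Written out in full, $g_L$ contains $L$ roundings. For $L=1$ and $\mu_1\ge1$, the quotient $g_1/g_1(1)$ is given by the formula for $f_{BJ,1}(\cdot\,;\mu_1)$ in [19].

**Proposition 1.** *Let $g$ be a nonnegative combination of nested functions. Then $g$ is nondecreasing and superadditive, $g(0)=0$, and $g(x)+g(1-x)=g(1)$ for all $x$. Hence $g$ is a general DFF if $g(1)\le1$, and a general MDFF if $g(1)=1$.*

*Proof.* The four properties hold for the identity and are preserved by nonnegative combinations. The first three are preserved by composition with $F_\alpha$. For the fourth, let $\kappa:=h_t(1)$, $\alpha:=\operatorname{frac}(\kappa)$ and $\beta:=\operatorname{frac}(y)$. We check that $F_\alpha(y)+F_\alpha(\kappa-y)=\lfloor\kappa\rfloor$.

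1. If $\beta\le\alpha$, the two floors add up to $\lfloor\kappa\rfloor$, and both maxima vanish.
2. If $\beta>\alpha$, the floors add up to $\lfloor\kappa\rfloor-1$, and the maxima are $\frac{\beta-\alpha}{1-\alpha}$ and $\frac{1-\beta}{1-\alpha}$.

Finally, $\sum x_i\le1$ implies $\sum g(x_i)\le g(\sum x_i)\le g(1)$, and maximality follows from Theorem 1(a). □

Our main result is a quantitative converse.

**Theorem 2.** *For the data of Section 2, there is $L=C^{O(\log C)}$ with the following properties.*

*(a) $K_I$ is described by $x\ge0$ and finitely many inequalities $\sum_i g(\ell_i)x_i\le g(1)$, where each $g$ is a nested function of length at most $L$.*

*(b) Let $ux\le1$ on $K_I$; for instance, let $u_i=f(\ell_i)$ for a general DFF $f$. Then some nonnegative combination $g$ of at most $n$ nested functions of length at most $L$ is a general DFF with $g(\ell_i)\ge u_i$ for all $i$.*

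*If all $a_i$ are positive, one can take $L=C^{O(\log(n+1))}$.*

In particular, these functions attain the linear programming bound of the cutting stock model whenever it is finite.

**Corollary 1.** *Every symmetric general DFF $f$ coincides on $\{a/b: a\in\mathbb{Z},\ |a|\le C\}$ with a general MDFF that is a nonnegative combination of at most $4C$ nested functions of length $C^{O(\log C)}$.*

*Proof.* Apply Theorem 2(b) to all nonzero numerators of absolute value at most $2C$. Then $1\ge g(1)\ge f(1)=1$, so $g$ is symmetric and maximal. For $x$ in the stated set, $g\ge f$ holds at $x$ and at $1-x$. Symmetry of both functions forces equality. □

The rest of this section proves Theorem 2.

### 3.2 Chains of cuts

A *form* is an affine function with integer coefficients and an integer constant term. A form $\rho$ stands for the inequality $\rho\le0$.

**Definition 3.** *Let $P$ be a rational polyhedron. We write $\rho\to\rho'$ if no $x\in P$ satisfies both $\rho(x)\le0$ and $\rho'(x)\ge1$. A sequence $\rho_0\to\rho_1\to\dots\to\rho_L$ is a* chain over $P$ *of length $L$. We denote by $\operatorname{ref}(P)$ the least length of a chain over $P$ from the constant form $0$ to the constant form $1$ in which every form is bounded on $P$.*

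Thus each inequality follows by a Chvátal–Gomory cut from $P$ and the preceding inequality alone. Every integer point of $P$ that satisfies $\rho_0\le0$ satisfies all later inequalities. Clearly $\operatorname{ref}(\emptyset)=1$, and $P'\subseteq P$ implies $\operatorname{ref}(P')\le\operatorname{ref}(P)$.

**Proposition 2.** *If there is a chain over $K$ of length $L$ from $0$ to $\pi x-\pi_0$, then some nested function $g$ of length $L$ satisfies $g(\ell_i)\ge\pi_i$ for all $i$ and $g(1)\le\pi_0$.*

*Proof.* We use induction on $L$, the case $L=0$ being trivial. Let the last step be $\pi'x-\pi'_0\to\pi x-\pi_0$, and let $g'$ be the function obtained for $\pi'x-\pi'_0$. The polyhedron $K\cap\{\pi'x\le\pi'_0\}$ contains the origin, and $\pi x<\pi_0+1$ on it. Linear programming duality gives $\lambda,\mu\ge0$ with

$$\pi_i\le\lambda\pi'_i+\mu\ell_i\quad\text{for all }i,\qquad\lambda\pi'_0+\mu<\pi_0+1.$$

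So $h(x):=\lambda g'(x)+\mu x$ has $h(\ell_i)\ge\pi_i$ and $h(1)<\pi_0+1$. The function $g$ obtained from $h$ in (1) satisfies $g\ge\lfloor h\rfloor$ and $g(1)=\lfloor h(1)\rfloor$, which suffices because $\pi$ and $\pi_0$ are integral. □

The next proposition runs one chain inside another. The inequality $\sigma\le0$ is used only once, and a large multiple of $\sigma$ is then carried along.

**Proposition 3.** *Let $\sigma$ be a form and $Q:=P\cap\{\sigma=0\}$. If $\operatorname{ref}(Q)\le L$, there is a chain over $P$ from $\sigma$ to $\sigma+1$ of length at most $L+1$. If $\sigma$ is bounded on $P$, so are all forms of this chain.*

*Proof.* If $Q=\emptyset$, then $\sigma\to\sigma+1$. Otherwise, we may assume $L=\operatorname{ref}(Q)$. Let $0=\rho_0\to\dots\to\rho_L=1$ be a chain over $Q$ whose forms are bounded on $Q$.

Fix $t\in\{1,\dots,L\}$. The image of $Q$ under $(\rho_{t-1},\rho_t)$ is a polytope that misses the closed quadrant $\{(u,v):u\le0,\ v\ge1\}$. Strict separation gives $\alpha,\beta\ge0$ such that $\beta(v-1)<\alpha u$ on this polytope. By compactness, the inequality survives small changes of $\alpha$ and $\beta$. Hence there are $0<\lambda^-<\lambda^+$ with

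$$\max_Q\,(\rho_t-\lambda^{\pm}\rho_{t-1})<1.$$

Let $\mu^\pm$ be optimal dual multipliers of the equation $\sigma=0$ in these two linear programs. Then

$$\rho_t-\lambda\rho_{t-1}-\mu\sigma<1\quad\text{on }P \tag{2}$$

for $(\lambda,\mu)=(\lambda^\pm,\mu^\pm)$, and therefore for every pair on the segment between them.

Let $M$ be a large integer. Along this segment, $\lambda M-\mu$ fills an interval whose length and lower end both tend to infinity with $M$. Choose a pair for which $M':=\lambda M-\mu$ is an integer. By (2),

$$M'\sigma+\rho_t<\lambda\,(M\sigma+\rho_{t-1})+1\quad\text{on }P.$$

So $M\sigma+\rho_{t-1}\to M'\sigma+\rho_t$ over $P$, and $M'$ tends to infinity with $M$.

Starting with a sufficiently large $M_0$, we can apply this for $t=1,\dots,L$ and obtain positive integers $M_1,\dots,M_L$. Since $M_0\sigma+\rho_0\le0$ is equivalent to $\sigma\le0$, we get

$$\sigma\to M_1\sigma+\rho_1\to\dots\to M_L\sigma+1\to\sigma+1.$$

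The last step holds because $M_L\sigma+1\le0$ contradicts $\sigma\ge0$.

If $\sigma$ is bounded on $P$, then $P$ and $Q$ have the same recession cone. A form that is bounded on $Q$ is then bounded on $P$. □

Applied to $\sigma-w$, the proposition leads from $\sigma\le w$ to $\sigma\le w-1$. We call this *removing the slice* $\sigma=w$.

### 3.3 Branching within a chain

Removing slices one at a time simulates a case distinction on a form with a small range. For a form with huge coefficients, we instead sweep through approximations that first become finer and then coarser again.

**Proposition 4.** *Let $P$ be a rational polyhedron, $\sigma$ a form, and $L,W,D,R$ positive integers.*

*(a) If $|\sigma|\le W$ on $P$ and $\operatorname{ref}(P\cap\{\sigma=w\})\le L$ for all integers $w$ with $|w|\le W$, then $\operatorname{ref}(P)\le8WL$.*

*(b) Let $\sigma=\sum_{i\in S}\pi_ix_i-\pi_0$, where $|\pi_i|\le D$ for $i\in S$, and suppose that $\sum_{i\in S}|x_i|\le R-1$ on $P$. Put $J:=\lceil\log(RD)\rceil+1$. If $\operatorname{ref}(P\cap\{\sigma\le0\})\le L$ and $\operatorname{ref}(P\cap\{\sigma\ge1\})\le L$, then $\operatorname{ref}(P)\le14RJL$.*

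*Proof.* (a) Derive $\sigma\le W$ in one step and remove the slices $\sigma=W,\dots,-W$. One more step leads from $\sigma\le-W-1$ to $1\le0$. The length is at most $(2W+1)(L+1)+2\le8WL$.

(b) If $|\pi_0|\ge RD$, then $P$ lies in $\{\sigma\le0\}$ or in $\{\sigma\ge1\}$, and we are done. Otherwise, obtain $\sigma_j$ from $\sigma/2^j$ by rounding every coefficient, including the constant, towards zero. Then $\sigma_0=\sigma$ and $\sigma_J=0$. On $P$ we have

$$|\sigma_j-2\sigma_{j+1}|\le R,\qquad|\sigma/2^j-\sigma_j|\le R. \tag{3}$$

By the second inequality, the slice $\sigma_j=w$ lies in $\{\sigma\ge1\}$ if $w\ge R+1$, and in $\{\sigma\le0\}$ if $w\le-R$. For $j=0$, every integer slice lies in one of these two sets. Each of these slices can therefore be removed in at most $L+1$ steps. The chain has three phases.

1. For $j=J-1,\dots,0$, pass in one step from $\sigma_{j+1}\le R$ to $\sigma_j\le3R$, using (3). For $j=J-1$, the initial inequality $0\le0$ serves as the premise. Then remove $2R$ slices to obtain $\sigma_j\le R$.
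2. Remove $4R$ slices to pass from $\sigma_0\le R$ to $\sigma_0\le-3R$.
3. For $j=1,\dots,J-1$, pass in one step from $\sigma_{j-1}\le-3R$ to $\sigma_j\le-R$, using (3). Then remove $2R$ slices to obtain $\sigma_j\le-3R$.

Since $|\sigma_{J-1}|\le R$ on $P$, one more step gives $1\le0$. There are at most $6RJ$ removals and $2J$ other steps, and $6RJ(L+1)+2J\le14RJL$.

In both parts, all forms are bounded on $P$ by Proposition 3. □

### 3.4 Knapsack equations

We add a slack variable $x_0$ with $a_0:=1$. Let $D\ge1$ be an integer, and let $c\in\mathbb{Z}^{n+1}$ be a cost vector with $0\le c_i\le D$. Put

$$R:=4C^4,\qquad J:=\lceil\log(RD)\rceil+1,\qquad A:=112\,CR^2J. \tag{4}$$

For a nonempty set $S\subseteq\{0,\dots,n\}$, write $a_Sx:=\sum_{i\in S}a_ix_i$, $c_Sx:=\sum_{i\in S}c_ix_i$ and $x(S):=\sum_{i\in S}x_i$. For $w\in\mathbb{Z}$, let

$$z_S(w):=\min\{c_Sx:\ a_Sx=w,\ x\in\mathbb{Z}^S_+\},$$

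with value $\infty$ if there is no solution. A rational polyhedron $Q\subseteq\mathbb{R}^{n+1}_+$ is *$(S,w)$-deficient* if all its points satisfy

$$a_Sx=w\qquad\text{and}\qquad c_Sx\le z_S(w)-1.$$

The second condition is void when $z_S(w)=\infty$.

**Proposition 5.** *Let $Q$ be $(S,w)$-deficient, and let $S$ be partitioned into nonempty sets $S_1,S_2$. Suppose that $x(S_1)\le r$ on $Q$, for an integer $1\le r<R$. Suppose also that $\operatorname{ref}(Q')\le L$ whenever $Q'\subseteq Q$ is $(S_1,w_1)$-deficient or $(S_2,w-w_1)$-deficient for an integer $w_1$ with $|w_1|\le Cr$. Then $\operatorname{ref}(Q)\le AL$.*

*Proof.* We have $|a_{S_1}x|\le Cr$ on $Q$. By Proposition 4(a), it suffices to prove the bound $14RJL$ for each slice $a_{S_1}x=w_1$ with $|w_1|\le Cr$. Put $z_1:=z_{S_1}(w_1)$ and $z_2:=z_{S_2}(w-w_1)$.

1. If $z_1$ or $z_2$ is infinite, the whole slice is deficient for the corresponding part, and the bound $L$ applies.
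2. Otherwise $z_S(w)\le z_1+z_2$. The part of the slice with $c_{S_1}x\le z_1-1$ is $(S_1,w_1)$-deficient. The part with $c_{S_1}x\ge z_1$ satisfies $c_{S_2}x\le z_2-1$, so it is $(S_2,w-w_1)$-deficient. Apply Proposition 4(b). □

For bounded variables, we can halve $S$ repeatedly. With coefficients of both signs, a deficient polyhedron may be unbounded or exponentially long. We then split off the variables that are bounded by their cost. Each such step doubles the greatest common divisor of the remaining coefficients, at least, or leaves only one sign.

**Proposition 6.** *Let $Q$ be $(S,w)$-deficient, and put $\nu:=\lceil\log(n+1)\rceil$ and $\kappa:=\lfloor\log C\rfloor+1$.*

*(a) If $x(S)\le R-1$ on $Q$, then $\operatorname{ref}(Q)\le2A^{\lceil\log|S|\rceil}\le 2A^\nu$.*

*(b) If $|w|\le C$, then $\operatorname{ref}(Q)\le2A^{\nu+\kappa}$.*

*Proof.* Let $d(S)$ be the greatest common divisor of the $a_i$ with $i\in S$. If $d:=d(S)$ does not divide $w$, the form $\sigma:=a_Sx/d-\lfloor w/d\rfloor$ has a constant value in $(0,1)$ on $Q$. Then $0\to\sigma\to1$, so $\operatorname{ref}(Q)\le2$. We may therefore assume that $d(S)$ divides $w$ at every stage below.

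(a) If $S=\{i\}$, then $x_i$ equals the integer $w/a_i$ on $Q$. This contradicts either $x_i\ge0$ or the cost condition, so $Q=\emptyset$. If $|S|\ge2$, split $S$ as evenly as possible, and use induction and Proposition 5.

(b) We prove the following claim by downward induction on $k=\kappa,\dots,0$. The case $k=0$ is the assertion.

*Claim.* Let $Q$ be $(S,w)$-deficient with $|w|\le C+2kC^3$. If $d(S)\ge2^k$, or if all $a_i$ with $i\in S$ have the same sign, then $\operatorname{ref}(Q)\le2A^{\nu+\kappa-k}$.

If all signs agree, then $x(S)\le|w|\le3C^4$ on $Q$, because $\kappa\le C$. So (a) applies. This also settles $k=\kappa$, since $d(S)\le C<2^\kappa$.

Now let $k<\kappa$, and let both signs occur. Negating $a$ and $w$ if necessary, assume $w\ge0$. Choose $p\in S$ to minimize $c_p/a_p$ among the indices with $a_p>0$, and call this ratio $\tau$. The reduced costs $\bar c_i:=c_i-\tau a_i$ are nonnegative on $S$, and $\bar c_p=0$. Let $\theta\ge0$ be the least number for which

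$$T:=\{i\in S:\bar c_i\le\theta\}$$

contains coefficients of both signs and satisfies $d(T)=d(S)$.

We build an integer solution of $a_Sx=w$ from items in $T$. Modulo $a_p$, their sizes generate a group that contains $w$. Hence some collection of fewer than $a_p$ of them, with repetitions, has total size congruent to $w$. This total is at most $Ca_p$. Add $Ca_p$ copies of a negative item of $T$. The total is now at most $0$ and has the same residue, so copies of item $p$ complete it to $w$. The reduced cost of this solution is at most $(a_p+Ca_p)\theta\le2C^2\theta$. Deficiency gives

$$\sum_{i\in S}\bar c_ix_i\le z_S(w)-\tau w-1\le2C^2\theta-1\quad\text{on }Q. \tag{5}$$

If $\theta=0$, then $Q=\emptyset$. Otherwise, put

$$S_1:=\{i\in S:\bar c_i\ge\theta\},\qquad S_2:=\{i\in S:\bar c_i<\theta\}.$$

Both sets are nonempty, since $\theta$ is one of the reduced costs and $p\in S_2$. By (5), $x(S_1)\le2C^2$ on $Q$. By the minimality of $\theta$, either $S_2$ has only one sign or $d(S_2)\ge2d(S)\ge2^{k+1}$.

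Apply Proposition 5 with $r=2C^2$. The $(S_1,w_1)$-deficient subsets of $Q$ are covered by (a). The $(S_2,w-w_1)$-deficient ones are covered by the claim for $k+1$, because $|w-w_1|\le C+2(k+1)C^3$. □

### 3.5 Proof of Theorem 2

We use the following result of [9]; see [21, Theorem 17.4]. If an integral constraint matrix with $n$ columns has all subdeterminants at most $\Delta$ in absolute value, then the integer hull has a finite description whose left-hand coefficients are integers of absolute value at most $n^{2n}\Delta^n$. For $K$, we can take $\Delta=C$. Let $\pi$ be a row of such a description, and let $\pi_0:=\max_{K_I}\pi x$.

**1. Passing to nonnegative costs.** Since $K$ and $K_I$ have the same recession cone, $\pi x$ is bounded above on $K$. So there is $\tau\ge0$ with $\tau a_i\ge\pi_i$ for $i=1,\dots,n$. The least such $\tau$ is $0$ or a ratio $\pi_i/a_i$ with $a_i>0$. Thus $\tau=p/q$ with integers $0\le p\le\|\pi\|_\infty$ and $1\le q\le C$. Put

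$$c_0:=p,\qquad c_i:=pa_i-q\pi_i\quad(i=1,\dots,n),\qquad D:=2C\,n^{2n}C^n.$$

Then $0\le c_i\le D$ for all $i$. On

$$P:=\Big\{x\in\mathbb{R}_+^{n+1}:\sum_{i=0}^na_ix_i=b\Big\}$$

we have $cx=pb-q\,\pi x$. The quantities in (4) satisfy $J=O(C\log C)$ and $A=C^{O(1)}$.

**2. Short optimal solutions.** A componentwise minimal integer point of $P$ consists of at most $2C$ items. Indeed, list its items by taking a positive one whenever the partial sum is below $b$, and a negative one whenever it is above $b$. By minimality, no nonempty subcollection has sum zero. Hence $b$ is reached only at the end, and all partial sums are distinct. They lie in $[b-C,\,b+C-1]$, which proves the bound.

**3. Scaling.** For $j=0,\dots,J$, let $c^j:=\lfloor c/2^j\rfloor$ componentwise, and let $\zeta_j$ be the minimum of $c^jx$ over the integer points of $P$. Then $c^J=0$ and $\zeta_J=0$. The entries of $c^j-2c^{j+1}$ are $0$ or $1$, and $\zeta_{j+1}$ is attained at a minimal point. Therefore

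$$2\zeta_{j+1}\le\zeta_j\le2\zeta_{j+1}+2C.$$

For $j=J-1,\dots,0$, pass in one step from $c^{j+1}x\ge\zeta_{j+1}$ to $c^jx\ge2\zeta_{j+1}$. Then apply Proposition 3 to $\sigma=\gamma-c^jx$ for $\gamma=2\zeta_{j+1},\dots,\zeta_j-1$, which leads to $c^jx\ge\zeta_j$. Each slice $P\cap\{c^jx=\gamma\}$ is $(\{0,\dots,n\},b)$-deficient for the costs $c^j$, so Proposition 6(b) applies to it.

The last form obtained is $\zeta_0-cx$, which equals $q(\pi x-\pi_0)$ on $P$. One more step gives $\pi x-\pi_0$. Substituting $x_0=b-\sum_{i\ge1}a_ix_i$, we get a chain over $K$ from $0$ to $\pi x-\pi_0$ of length at most

$$L:=J\big(1+2C(2A^{\nu+\kappa}+1)\big)+1=C^{O(\log C)}.$$

If all $a_i$ are positive, then $\sum_ix_i\le C$ on $P$. Proposition 6(a) then replaces the exponent $\nu+\kappa$ by $\nu$.

**4. Returning to functions.** Proposition 2 gives a nested function $g$ with $g(\ell_i)\ge\pi_i$ and $g(1)\le\pi_0$. Its inequality is valid for $K_I$ by Proposition 1, and together with $x\ge0$ it implies $\pi x\le\pi_0$. This proves (a).

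For (b), maximize $ux$ over the system in (a). An optimal basic dual solution gives at most $n$ nested functions $g^{(k)}$ and weights $\omega_k\ge0$ with

$$\sum_k\omega_kg^{(k)}(\ell_i)\ge u_i\quad\text{for all }i,\qquad\sum_k\omega_kg^{(k)}(1)\le1.$$

By Proposition 1, $g:=\sum_k\omega_kg^{(k)}$ is a general DFF. □

The same proof gives Theorem 2 for the plain recurrence $g_t(x)=\lfloor\lambda_tg_{t-1}(x)+\mu_tx\rfloor$. The functions $F_\alpha$ are needed only to make the result symmetric, and hence maximal, in Corollary 1.

## 4 Examples

### 4.1 Functions that need deep nesting

We now allow expressions of any size, with arbitrary reuse of subexpressions. Let $\mathcal E_0$ consist of the functions $x\mapsto\mu x$ with $\mu\ge0$. Let $\mathcal E_{t+1}$ consist of the nonnegative combinations of functions $g$, $\lfloor g\rfloor$ and $F_\alpha\circ g$, where $g\in\mathcal E_t$ and $0\le\alpha<1$. Nonnegative combinations of nested functions of length at most $L$ belong to $\mathcal E_L$.

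The next example places inside a knapsack the obstruction to split cuts found by Cook, Kannan and Schrijver [10] and developed in [1].

**Proposition 7.** *For every sufficiently large even $N$, there are an integer $C=O(N^7\log N)$, a set of $N+2$ sizes in $(0,1)$ with denominator $C$, and a general MDFF $f$ with the following property. If $g\in\mathcal E_t$ satisfies $g(1)\le1$ and $g\ge f$ on these sizes, then*

$$t\ge\frac{N}{2\log N}\ge C^{1/8}.$$

*Proof.* **1. The function.** Put $\eta_i:=(-2)^i$ for $i=0,\dots,N$, and $M:=6\cdot2^N$. Consider the nonzero values $\eta x$ with $x\in\mathbb{Z}_+^{N+1}$ and $\sum_ix_i\le6$. There are at most $(N+2)^6$ of them, each with at most $N+2$ prime factors. So some prime $p=O(N^7\log N)$ divides none of them.

Take the capacity $C:=48p$, large items of sizes $a_i:=7p+(\eta_i\bmod p)$, and one small item of size $p$. The sizes are distinct, because for $j<i$ the number $\eta_i-\eta_j=\eta_i+\eta_j+\eta_{j+1}$ is one of the values above.

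A feasible pattern contains at most six large items, so $\eta x\le M$. If it fills the capacity exactly, then $p$ divides $\eta x$, and hence $\eta x=0$. Thus the function with values $(a_i+\eta_i/M)/C$ at $a_i/C$, value $p/C$ at $p/C$, and zero elsewhere on $[0,1]$ is a standard DFF. By Zorn's lemma and Theorem 1(b), a general MDFF $f$ dominates it on $[0,1]$.

For $x\in\mathbb{R}^{N+1}$, let $\hat x$ be the pattern completed by $(C-\sum_ia_ix_i)/p$ small items. It is a feasible fractional pattern if $x\ge0$ and $\sum_ix_i\le6$. It is integral if $x$ is integral and $p$ divides $\eta x$. If $\hat x\ge0$ and $\eta x>0$, then $\hat x$ violates the inequality given by $f$.

**2. One rounding gives a split cut.** In this step, $i$ runs over all $N+2$ items, and $\ell_i$ is the size divided by $C$. Call $\sum_ig(\ell_i)x_i\le g(1)$ the inequality of $g$. For given $g$ and $\alpha$, put $\beta_i:=\operatorname{frac}(g(\ell_i))$, $\beta:=\operatorname{frac}(g(1))$ and

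$$\sigma:=\sum_{\beta_i\le\alpha}\lfloor g(\ell_i)\rfloor x_i+\sum_{\beta_i>\alpha}\lceil g(\ell_i)\rceil x_i-\lfloor g(1)\rfloor,\qquad s:=\sum_{\beta_i>\alpha}(1-\beta_i)x_i.$$

If $x\ge0$ satisfies the inequality of $g$, then $s\ge\max\{0,\sigma-\beta\}$. The inequality of $F_\alpha\circ g$ reads

$$\sigma-\frac{s}{1-\alpha}\le\max\Big\{0,\frac{\beta-\alpha}{1-\alpha}\Big\}.$$

It follows from $s\ge0$ when $\sigma\le0$, and from $s\ge\sigma-\beta$ when $\sigma\ge1$. So such an $x$ can violate it only inside the open strip $0<\sigma<1$. The same holds for $\lfloor g\rfloor$, with $\sigma:=\sum_i\lfloor g(\ell_i)\rfloor x_i-\lfloor g(1)\rfloor$.

**3. Points that survive.** Let $e_0,\dots,e_N$ be the unit vectors. Put $v_0:=0$ and $v_i:=2e_{i-1}+e_i$ for $i=1,\dots,N$. These points affinely span the hyperplane $\eta x=0$. The points $w_i:=2v_i$ give feasible integral patterns. Define

$$y_0:=e_N,\qquad y_{t+1}:=\frac{y_t+w_0+\dots+w_N}{N+2},$$

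so that $\eta y_t=2^N(N+2)^{-t}$. We show by induction that $\hat y_t$ satisfies the inequalities of all $g\in\mathcal E_t$, as long as $\eta y_t\ge p$. This is clear for $t=0$.

Assume the statement for $t$, and let $\eta y_{t+1}\ge p$. The inequalities of $\mathcal E_t$ hold at $\hat x$ for every $x$ in $Y:=\operatorname{conv}\{y_t,w_0,\dots,w_N\}$. Take a strip as in step 2, and regard $\sigma$ as a function of $x$ through $\hat x$. It suffices to write $y_{t+1}$ as a convex combination of points of $Y$ outside the strip. All $w_i$ are outside, so we may assume that $y_t$ is inside.

(i) Suppose that $\sigma$ is not constant on $\eta x=0$. Then $|\sigma(w_i)-\sigma(w_0)|\ge2$ for some $i$. Hence some $w_k$ has $\sigma(w_k)\le-1$ or $\sigma(w_k)\ge2$. The midpoint $y':=(y_t+w_k)/2$ lies outside the strip, and

$$y_{t+1}=\frac{2y'+\sum_{i\ne k}w_i}{N+2}.$$

(ii) Otherwise $\sigma(x)=\sigma(0)+\xi\,\eta x$ with $\sigma(0)\in\mathbb{Z}$. Here $\xi\ne0$, since $y_t$ is inside the strip. Evaluating at $pe_0$ shows that $\xi p$ is an integer. So

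$$|\sigma(y_t)-\sigma(y_{t+1})|\ge(N+1)\,\eta y_{t+1}/p\ge1,$$

and $y_{t+1}$ itself is outside the strip.

This completes the induction. Each $\hat y_t$ violates the inequality of any $g$ as in the statement. Hence $g\in\mathcal E_t$ forces $t>(N-\log p)/\log(N+2)$, which gives the result for large $N$. □

### 4.2 Parity constraints

By linear programming duality, each step of a chain combines the previous inequality with original constraints and rounds once. A chain is therefore a tree-like cutting-plane proof: no derived inequality is used twice. This has consequences beyond knapsacks.

Let $G=(V,E)$ have $m\ge1$ edges and maximum degree $d$. Give its vertices charges $\chi_v\in\{0,1\}$ with odd sum, and let $\delta(U)$ denote the set of edges leaving $U\subseteq V$. The *Tseitin polytope* consists of the $x\in[0,1]^E$ with

$$\sum_{e\in H}(1-x_e)+\sum_{e\in\delta(v)\setminus H}x_e\ge1\qquad\text{for all }v\in V\text{ and }H\subseteq\delta(v)\text{ with }|H|\not\equiv\chi_v\pmod 2.$$

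Dadush and Tiwari [11] gave quasi-polynomial refutations for bounded $d$ when cuts may be reused. Reuse turns out to be unnecessary.

**Proposition 8.** *The Tseitin polytope $P$ satisfies $\operatorname{ref}(P)\le8^d(8m)^{2\lceil\log|V|\rceil}$.*

*Proof.* We follow the branching scheme of [2]. Let $U\subseteq V$ be nonempty. Let $Q\subseteq P$ be a rational polyhedron on which $x(\delta(U))$ is a constant integer whose parity differs from that of $\sum_{v\in U}\chi_v$. We prove the bound for $Q$, with $|U|$ in place of $|V|$. The assertion is the case $Q=P$, $U=V$.

1. If $U=\{v\}$, apply Proposition 4(a) with $W=1$ to each incident variable in turn. Every resulting slice is empty.
2. Otherwise, split $U$ as evenly as possible into $U_1$ and $U_2$, and let $E'$ be the set of edges between them. Apply Proposition 4(a) with $W=m$ to $x(\delta(U_1))$ and then to $x(E')$. Since
$$x(\delta(U_1))+x(\delta(U_2))=x(\delta(U))+2x(E'),$$
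each resulting slice satisfies the induction hypothesis for $U_1$ or for $U_2$. □

## 5 Conclusions

Recurrence (1), together with nonnegative combinations, is a complete construction principle for general dual-feasible functions on finite rational grids. If the numerators and the common denominator are bounded by $C$, then $C^{O(\log C)}$ roundings always suffice. For infinitely many $C$, some function needs nesting depth at least $C^{1/8}$. In particular, no family of formulas in floors and Burdett–Johnson roundings with bounded nesting depth is complete.

These results concern the expressive power of formulas. They do not bound the number of digits of the parameters, and they do not give a faster algorithm than dynamic programming. Whether polynomial length always suffices remains open.

## References

[1] A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Mathematics of Operations Research*, 37:21–40, 2012.

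[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere. Stabbing planes. In *Innovations in Theoretical Computer Science*, 2018.

[3] A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

[4] C. E. Blair and R. G. Jeroslow. The value function of an integer program. *Mathematical Programming*, 23:237–273, 1982.

[5] C. A. Burdett and E. L. Johnson. A subadditive approach to solve linear integer programs. *Annals of Discrete Mathematics*, 1:117–144, 1977.

[6] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[7] F. Clautiaux, C. Alves, and J. Valério de Carvalho. A survey of dual-feasible and superadditive functions. *Annals of Operations Research*, 179:317–342, 2010.

[8] W. Cook, C. R. Coullard, and G. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18:25–38, 1987.

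[9] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[10] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[11] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Computational Complexity Conference*, 2020.

[12] S. Dash, R. Fukasawa, and O. Günlük. On a generalization of the master cyclic group polyhedron. *Mathematical Programming*, 125:1–30, 2010.

[13] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23:245–261, 2003.

[14] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson. On the power and limitations of branch and cut. In *Computational Complexity Conference*, 2021.

[15] N. Galesi, P. Pudlák, and N. Thapen. The space complexity of cutting planes refutations. In *Computational Complexity Conference*, 2015.

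[16] D. S. Johnson. *Near optimal bin packing algorithms*. Dissertation, Massachusetts Institute of Technology, 1973.

[17] M. Köppe and J. Wang. Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591, 2018.

[18] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

[19] J. Rietz, C. Alves, J. Valério de Carvalho, and F. Clautiaux. Constructing general dual-feasible functions. *Operations Research Letters*, 43:427–431, 2015.

[20] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[21] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
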